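# A Sharp Threshold for Learning Task Tree Layers by Convex Regularization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The task tree (TAT) model of Han and Zhang learns a hierarchy of tasks with a regularizer that fuses pairs of task parameters. We determine how much any other convex regularizer can improve on it in the following setting. A layer of the tree divides $m$ tasks into at most $k$ groups of arbitrary sizes, and each task is observed within distance one of its group's parameter. The estimator is fixed in advance and is nonexpansive, as every convexly regularized denoiser is. It must fuse exactly the true groups whenever they are far enough apart.

Under this requirement, the pairwise regularizer has worst-case error $m$. For all $m,k\ge2$ and in every dimension, we show that the least possible error is within a factor of two of $\mathbb E\min(m,Z_k)$, where $Z_k$ is an explicit product of independent random variables. For fixed $k$, the least error is asymptotic to $2(\ln m)^{k-1}/(k-1)!$. There is a sharp threshold at $k^*=\ln m/(\frac12+\ln2)$. A constant factor below $k^*$, the pairwise regularizer can be beaten by a power of $m$. A constant factor above $k^*$, it is optimal up to $1+o(1)$.

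The upper bound is attained by an explicit seminorm built from a maximum over binary trees. Its coordinatewise version can be evaluated by dynamic programming. When applied layer by layer, this version satisfies the non-convex sequential constraints of the TAT model on every input.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**Keywords:** Multi-Task Learning, Task Tree, Convex Regularization, Lower Bounds

## 1. INTRODUCTION

Multi-task learning benefits from knowing which tasks are alike, and a tree is a natural way to record this. Each layer of the tree divides the tasks into groups, and the groups become fewer towards the root.

Regularized methods use such a tree in two ways. Some are given the tree and build it into the regularizer [12]. Others try to find the tree together with the parameters. The TAT model [9] is of the second kind. It places the same sum of pairwise distances on every layer, and it ties the layers together by sequential constraints, which forbid two tasks to move apart from one layer to the next.

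Using one regularizer throughout raises a question. A layer near the root has a few groups, whereas a layer near the leaves may have hundreds. On which layers can a different convex regularizer do better, and by how much? The known recovery conditions for the pairwise regularizer [16, 19, 21] ask for a separation of order $m$ when group sizes are unrestricted. They do not say whether this is a defect of that regularizer or of convexity.

In this paper, we answer the question for fixed nonexpansive estimators that must recover all sufficiently separated layers with at most $k$ groups, under perturbations of size at most one. We first show that the least worst-case error equals one plus the greatest length of a sequence of group averagings. We then determine this error within a factor of two for all $m,k\ge2$. The two bounds agree asymptotically when $k$ is fixed, and also throughout the transition at
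$$k^*=\frac{\ln m}{\frac12+\ln 2}\approx0.838\ln m,$$
which has a Gaussian profile of width of order $\sqrt{\ln m}$. By comparison, when the tree is given and only the layer is unknown, error $1+2\ln m$ is attainable for every $k$.

The lower bounds apply to regression with orthogonal designs. They do not cover non-convex penalties or data-dependent tuning, which need not give nonexpansive estimators.

**Table 1: Notations**

| Notation | Description |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_*$ | The $\ell_2$ or $\ell_\infty$ norm on $\mathbb R^d$, and its dual. Results hold for both unless one is named. |
| $\lVert A\rVert_{\max}$, $\lVert A\rVert_\Sigma$ | The dual pair $\max_i\lVert a_i\rVert$ and $\sum_i\lVert a_i\rVert_*$, over the columns $a_i$ of $A$. |
| $[i,j]$, $[j]$ | The sets $\{i,\dots,j\}$ and $\{1,\dots,j\}$. |
| $x_S$, $\bar x_S$ | The subvector of $x$ indexed by $S$, and its mean. |
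| $e_i$, $\mathbf 1_S$ | A standard basis vector, and the indicator vector of $S$. |
| $P_\Pi$ | The orthogonal projection replacing each entry (or column) by its mean over its block of the partition $\Pi$. |
| $\Phi$ | The standard normal distribution function. |

## 2. THE MAXIMAL TREE REGULARIZER

### 2.1 Learning a Layer

There are $m\ge2$ regression tasks in $\mathbb R^d$, with $N$ samples each. Let $Y\in\mathbb R^{d\times m}$ hold their separate least squares estimates. If the data matrices satisfy $X_i^TX_i=NI$, then the square loss $\mathcal L(W)$ is a multiple of $\|Y-W\|_F^2$ plus a constant. Regularized estimators then take the form
$$\operatorname{prox}_R(Y)=\arg\min_W\ \tfrac12\|Y-W\|_F^2+R(W).$$
For every proper closed convex $R$, this map is *nonexpansive*, that is, 1-Lipschitz in the Frobenius norm [14]. So are compositions and averages of such maps.

Let $\Omega(W)=\sum_{i<j}\|w_i-w_j\|_*$. With the $\ell_2$ norm, the TAT model minimizes $\mathcal L(\sum_hW_h)+\sum_h\lambda_h\Omega(W_h)$ subject to the elementwise sequential constraints
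$$|w_{h-1,i}-w_{h-1,j}|\succeq|w_{h,i}-w_{h,j}|\qquad(h\ge2,\ i<j).\tag{1}$$
Its global optimum is in fact the solution of a convex problem.

**PROPOSITION 1.** *Suppose $0<\lambda_1<\lambda_h$ for all $h\ge2$, as in [9]. At every global minimizer of the TAT objective, each of $W_2,\dots,W_H$ has identical columns, and $\sum_hW_h$ minimizes $\mathcal L+\lambda_1\Omega$.*

The estimator to improve on is therefore $\operatorname{prox}_{\lambda\Omega}$. We judge an estimator by whether it finds the groups and their parameters at the same time.

**Definition 1 (Learning a Layer).** *A $k$-layer is a matrix $W\in\mathbb R^{d\times m}$ with at most $k$ distinct columns. Its groups are the classes of equal columns. Its separation is the least distance between distinct columns, or $\infty$ if there is one group.*

*A map $T$ learns $k$-layers with separation $\alpha$ and error $b$ if the following holds for every $k$-layer $W$ of separation greater than $\alpha$ and every $Y$ with $\|Y-W\|_{\max}\le1$:*

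- *$T(Y)$ has the same groups as $W$;*
- *$\|T(Y)-W\|_{\max}\le b$.*

*We write $\mathcal E_k(m)$ for the infimum of $b$ over all nonexpansive $T$ and all finite $\alpha$.*

The perturbation $Y-W$ includes both the noise and the variation contributed by lower layers. Other radii are handled by scaling.

The quantity $\mathcal E_k(m)$ measures the cost of nonexpansiveness. Without that restriction, one could join tasks at distance at most 2 and average them, obtaining error 1 at separation 4.

### 2.2 The Fusion Inequality

A seminorm $R$ on $\mathbb R^{d\times m}$ is called *$k$-fusing* if
$$R(X)\ \ge\ R(P_\Pi X)+\|X-P_\Pi X\|_\Sigma\tag{2}$$
for all $X$ and all partitions $\Pi$ with at most $k$ blocks. When $d=1$, the last term is the $\ell_1$ norm.

**LEMMA 1.** *Let $R$ be $k$-fusing, with $R(X)\le L\|X\|_\Sigma$ for all $X$. Put $\hat W=\operatorname{prox}_R(Y)$.*

1. *$\|\hat W-Y\|_{\max}\le L$.*
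2. *If $\Pi$ has at most $k$ blocks and $\|Y-W\|_{\max}\le1$ for some $W=P_\Pi W$, then $\hat W=P_\Pi\hat W$.*

*Hence $\operatorname{prox}_R$ learns $k$-layers with separation $2(L+1)$ and error $L+1$.*

It suffices to construct such a seminorm for $d=1$. Indeed, $\|w\|_*=\int|\theta^Tw|\,d\nu(\theta)$ for a suitable measure $\nu$. In the $\ell_2$ case, $\nu$ is $\sqrt{\pi/2}$ times the standard Gaussian measure. In the $\ell_\infty$ case, it is counting measure on the standard basis.

Thus, if $r$ is $k$-fusing on $\mathbb R^m$ and $r(e_i)\le L$ for all $i$, then
$$R(X)=\int r(X^T\theta)\,d\nu(\theta)\tag{3}$$
satisfies the hypotheses of Lemma 1 with the same $L$.

### 2.3 The Regularizer

Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta=\max(2,1/U)$, where $U$ is uniform on $(0,1)$. Define
$$Z_k=2\zeta_1\cdots\zeta_{k-1},\qquad f_k(x)=\mathbb E\min(x,Z_k),\qquad I_k(x)=\int_0^x\frac{f_k(v)}v\,dv .$$
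Then $f_1(x)=\min(x,2)$. Conditioning on the last factor gives $f_{k+1}(x)=\mathbb E[\zeta f_k(x/\zeta)]$, that is,
$$f_{k+1}(x)=f_k(x/2)+I_k(x/2).\tag{4}$$
For example, $f_2(m)=4+2\ln(m/4)$ when $m\ge4$.

For $0<s\le t$, define the symmetric coefficients
$$G_k(s,t)=G_k(t,s)=s\,\big[f_{k+1}(s+t)-I_k(s)\big].\tag{5}$$

We define $r_k$ on vectors of every length. It is zero on vectors of length one. Otherwise, $r_1(x)=\sum_i|x_i-\bar x|$, and
$$r_{k+1}(x)=\max_{S}\Psi_S(x),\qquad \Psi_S(x)=G_k(|S|,|S^c|)(\bar x_S-\bar x_{S^c})+r_k(x_S)+r_k(x_{S^c}),\tag{6}$$
where $S$ runs over the nonempty proper subsets of the indices.

When unrolled, Eq. (6) is a maximum over binary trees of task groups. By induction, $r_k$ is a seminorm that is unchanged by permutations and by adding constants. Let $R_k$ be its extension by Eq. (3). We call $R_k$ the *maximal tree regularizer*.

**THEOREM 1.** *For all $m,k\ge2$, the seminorm $r_k$ is $k$-fusing on $\mathbb R^m$, and $r_k(e_i)\le f_k(m)-1$. Consequently, $\operatorname{prox}_{R_k}$ learns $k$-layers with separation $2f_k(m)$ and error $f_k(m)$.*

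## 3. OPTIMIZATION PROCEDURE

In this section, $\|\cdot\|$ is the $\ell_\infty$ norm, which matches the elementwise form of Eq. (1). Then $R_k$ is the sum of $r_k$ over the $d$ rows.

### 3.1 Learning the Whole Tree

Algorithm 1 solves one convex problem per layer and imposes no constraints.

**Algorithm 1** Layerwise learning of a task tree.

> **Input:** $Y$, radii $\lambda_1,\dots,\lambda_H>0$, bounds $k_1,\dots,k_H\ge2$ on the numbers of groups;
> **Output:** $\hat W_1,\dots,\hat W_H$;
> 1: Set $\hat W_0=Y$;
> 2: For $h=1,\dots,H$, set $\hat W_h=\operatorname{prox}_{\lambda_hR_{k_h}}(\hat W_{h-1})$.

Here $\hat W_h$ holds the fitted group parameters of layer $h$, rather than an additive component.

**THEOREM 2.** *For every input, the output of Algorithm 1 satisfies the sequential constraints (1), so its groups form a tree.*

*Moreover, let $b_h=\sum_{l\le h}\lambda_lf_{k_l}(m)$. Suppose that $W_h^*$ is a $k_h$-layer with separation greater than $2b_h$, and that $\|Y-W_h^*\|_{\max}\le\lambda_h$. Then $\hat W_h$ has the same groups as $W_h^*$, and $\|\hat W_h-W_h^*\|_{\max}\le b_h$.*

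If $\lambda_hf_{k_h}(m)$ at least doubles from each layer to the next, then $b_h\le2\lambda_hf_{k_h}(m)$. By Theorem 4 below, every layer then has an error guarantee within a factor of four of the best nonexpansive one.

### 3.2 Time Complexity

The maximum in Eq. (6) has exponentially many terms. However, when $x$ is sorted in non-increasing order, it is attained at a prefix $S=[j]$ (Appendix B, Step 1). Every subproblem is therefore an interval of the sorted vector.

There are $O(km^2)$ subproblems, each with at most $m$ candidate splits. Once the coefficients (5) are tabulated, $R_k$ can be evaluated in $O(dkm^3)$ arithmetic operations. The maximizing trees also give a subgradient.

Each step of Algorithm 1 thus consists of $d$ independent strongly convex problems with a polynomial-time first-order oracle. Our theorems concern their exact minimizers.

## 4. THEORETICAL ANALYSIS

We now show that Theorem 1 leaves almost no room for improvement. For $x\in\mathbb R^m$, consider finite sequences
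$$x^{(0)}=x,\qquad x^{(j)}=P_{\Pi_j}x^{(j-1)},$$
where each $\Pi_j$ has at most $k$ blocks. The partitions need not be nested. Define
$$\operatorname{len}_k(x)=\sup\sum_j\|x^{(j)}-x^{(j-1)}\|_1,\qquad\Lambda_k(m)=\operatorname{len}_k(e_1).$$
Iterating Eq. (2) gives $\operatorname{len}_k\le r_k$, so these quantities are finite.

**THEOREM 3.** *Let $m,k\ge2$ and $d\ge1$.*

1. *$\mathcal E_k(m)=1+\Lambda_k(m)$.*
2. *If $R$ is a seminorm and $\operatorname{prox}_R$ learns $k$-layers with separation $\alpha$, then $\alpha\ge m\Lambda_k(m)/(m-1)$.*
3. *The least error with which any $\operatorname{prox}_{\lambda\Omega}$ learns $k$-layers is exactly $m$.*

No symmetry among the tasks is assumed of the estimator. Our main result evaluates the length.

**THEOREM 4.** *For all $m,k\ge2$ and $d\ge1$,*
$$1+\mathbb E\,\frac{(m-1)Z_k}{Z_k+m-2}\ \le\ \mathcal E_k(m)\ \le\ \mathbb E\min(m,Z_k)=f_k(m).\tag{7}$$
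*In particular, $\frac12f_k(m)\le\mathcal E_k(m)\le f_k(m)$. The best separation attainable by a seminorm regularizer lies between $\frac12f_k(m)$ and $2f_k(m)$.*

The two sides of Eq. (7) are close enough to give exact asymptotics.

**COROLLARY 1.** *Let $\mu=\frac12+\ln2$ and $k^*=(\ln m)/\mu$. As $m\to\infty$, the following hold.*

1. *For fixed $k\ge2$, we have $\mathcal E_k(m)\sim2(\ln m)^{k-1}/(k-1)!$.*
2. *If $k=k^*+(z+o(1))\sqrt{3\ln m/(4\mu^3)}$ with $z$ fixed, then $\mathcal E_k(m)/m\to\Phi(z)$.*
3. *Fix $\varepsilon\in(0,1)$. If $2\le k\le(1-\varepsilon)k^*$, then $\mathcal E_k(m)\le2m^{1-c}$ for some $c=c(\varepsilon)>0$. If $k\ge(1+\varepsilon)k^*$, then $\mathcal E_k(m)=(1-o(1))m$.*

So the regularizer of [9] can be improved substantially on layers with few groups. On layers that may have $(1+\varepsilon)k^*$ groups, no nonexpansive estimator improves even its leading constant.

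The same function governs the Gaussian noise model used in [9].

**COROLLARY 2.** *Use the $\ell_\infty$ norm. Suppose that $X_i^TX_i=NI$ and that the labels carry independent $\mathcal N(0,\sigma^2)$ noise. Let $k\ge2$ and $0<\delta\le1/(2md)$.*

*Let $b^*$ be the infimum of $b$ for which some nonexpansive $T$ has the following property. For every sufficiently separated $k$-layer $W^*$, with probability at least $1-\delta$, the matrix $T(Y)$ has the groups of $W^*$ and error at most $b$. Then*
$$\tfrac14\Phi^{-1}(1-\delta)\ \le\ \frac{b^*\sqrt N}{\sigma f_k(m)}\ \le\ \sqrt{2\ln(2md/\delta)} .$$
*Both bounds are of order $\sqrt{\ln(1/\delta)}$.*

Finally, we compare with the case in which the tree is given.

**PROPOSITION 2.** *Fix a rooted tree whose leaves are the tasks, and identify each node with the set of leaves below it. There is a seminorm whose proximal map learns every layer whose groups are nodes of this tree, with error $1+2\ln m$ and separation $2+4\ln m$.*

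Knowing only the order of the leaves gives no comparable gain. Our lower bound on the error uses only partitions into intervals. Hence Eq. (7) also holds when the groups are known to be consecutive, as in change-point recovery.

## 5. RELATED WORK

The regularizer $\Omega$ is that of convex clustering [11]. Its exact recovery was studied by Zhu et al. [21], Panahi et al. [16], and Sun, Toh and Yuan [19]. With unit weights, the condition of [19] is
$$\max_C\frac{\operatorname{diam}(C)}{|C|}\ \le\ \lambda\ <\ \min_{C\ne C'}\frac{\|\bar y_C-\bar y_{C'}\|}{2m-|C|-|C'|}.$$
A single group of size two and constant diameter makes this a separation requirement of order $m$. Theorem 1 reduces it to $O((\ln m)^{k-1})$ for fixed $k$. Weights adapted to the tree [6] and non-convex fusion [1] fall outside our lower bounds. Recent work on pairwise fusion [13] studies estimation rates when a limited number of coefficients depart from shared values.

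Pattern recovery by a given polyhedral regularizer is treated in [7]. Qian and Jia [17] show that the fused Lasso fails on staircase patterns, and Hejný et al. [10] repair this with concave weights. Optimization over all convex regularizers appears in [20] for recovery under restricted isometry, and in [4] for asymptotic regression risk. Our passage to large signals is in the spirit of the worst-case denoising analysis of [15]. We know of no earlier bounds that are tight uniformly in the number of groups.

The length $\Lambda_k$ has relatives outside learning. Finiteness of the length of projection sequences is studied in [8]. The sum of pairwise distances serves as a potential function for regular branching programs in [2]. Powers of a logarithm arise in the coin problem for bounded-width programs [3, 18] and in Chazelle's averaging systems [5]. The recursion in Appendix E freezes one block and reuses the construction on the rest, following the pattern of those lower bounds. In [5] the exponent depends on the number of agents, whereas here it depends on the number of blocks.

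## 6. CONCLUSION AND FUTURE WORK

We determined, within a factor of two, the least error with which a fixed nonexpansive estimator can learn a layer with arbitrary group sizes. We also located the number of groups at which the pairwise regularizer becomes asymptotically optimal. Below that number, the maximal tree regularizer improves on it and produces a task tree through convex steps alone.

Two questions remain open. One is the best separation when the regularization parameter may be chosen after seeing the data. The other is whether the proximal map of $r_k$ can be computed in nearly linear time.

## APPENDIX

## A. PROOFS OF PROPOSITION 1 AND LEMMA 1

*Proof of Proposition 1.* Let $W=\sum_hW_h$. By the triangle inequality, the objective is at least
$$\mathcal L(W)+\lambda_1\Omega(W)+\sum_{h\ge2}(\lambda_h-\lambda_1)\Omega(W_h).$$
For every $W$, the point $(W,0,\dots,0)$ satisfies Eq. (1) and has objective $\mathcal L(W)+\lambda_1\Omega(W)$. Both claims follow. ∎

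*Proof of Lemma 1.* The matrix $Y-\hat W$ is a subgradient of the seminorm $R$. Hence $\langle Y-\hat W,X\rangle\le R(X)\le L\|X\|_\Sigma$ for all $X$, which proves part 1.

For part 2, let $\Delta=\hat W-P_\Pi\hat W$. It is orthogonal to both $W$ and $P_\Pi\hat W$. By Eq. (2), the objective at $\hat W$ exceeds the objective at $P_\Pi\hat W$ by at least
$$\tfrac12\|\Delta\|_F^2-\langle Y-W,\Delta\rangle+\|\Delta\|_\Sigma\ \ge\ \tfrac12\|\Delta\|_F^2 .$$
So $\Delta=0$.

Finally, $\|\hat W-W\|_{\max}\le L+1$. Groups more than $2(L+1)$ apart therefore remain distinct. ∎

## B. PROOF OF THEOREM 1

Each $f_k$ is concave and non-decreasing, and $f_k(x)=x$ on $[0,2]$. Thus $f_k(x)/x$ is non-increasing and at most 1, and $I_k(1)=1$. Also $f_k\le f_{k+1}$.

For an integer $n\ge1$, put $\kappa_k(n)=(n-1)\big(I_k(n)-I_k(n-1)\big)$. The preceding facts give
$$f_k(n)-1\ \le\ \tfrac{n-1}nf_k(n)\ \le\ \kappa_k(n)\ \le\ I_k(n)-1.\tag{8}$$
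We abbreviate $f=f_k$, $F=f_{k+1}$, $I=I_k$ and $G=G_k$.

**LEMMA 2.** *Let $s,t>0$ be real, and let $n=s+t$.*

*(a) $G(s,t)(1/s+1/t)\ge f(s)+f(t)$.*

*(b) For fixed $n$, the function $s\mapsto G(s,n-s)/s+I(s)$ equals $F(n)$ on $(0,n/2]$ and is non-increasing on $(0,n)$.*

*(c) For integers $s\ge2$ and $t\ge1$, we have $G(s,t)-G(s-1,t)\le\frac t{n-1}\kappa_{k+1}(n)$.*

*Proof.* (a) Assume $s\le t$. By Eq. (4) and the monotonicity of $f(v)/v$,
$$\frac{G(s,t)}s=f(n/2)+\int_s^{n/2}\frac{f(v)}v\,dv\ \ge\ \frac{2t}nf(n/2).\tag{9}$$
Multiply by $n/t$, and use $2f(n/2)\ge f(s)+f(t)$.

(b) The first claim is Eq. (5). For $s>n/2$, we have $G=t(F(n)-I(t))$ with $t=n-s$, so $dG/ds=f(t)-G/t$. The function in question has derivative
$$\frac1s\Big(f(t)+f(s)-\frac Gt-\frac Gs\Big),$$
which is non-positive by (a).

(c) Fix $t$. The function $G(\cdot,t)$ is locally Lipschitz, and $F'(n)\le F(n)/n$ wherever the derivative exists. For $s>t$, we have $\partial_sG=tF'(n)$. For $s<t$, Eq. (4) gives
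$$\partial_sG=F(n)-F(2s)+sF'(n)\ \le\ (n-2s)\frac{F(n)}n+s\frac{F(n)}n .$$
In both cases, $\partial_sG\le tF(n)/n$ almost everywhere. Integrate from $s-1$ to $s$. ∎

We prove the theorem in four steps. Let $c_k(n)=r_k(e_1)$ for vectors of length $n$. Then $|r_k(x)-r_k(y)|\le c_k(n)\|x-y\|_1$.

**Step 1: prefixes and Lipschitz constants.** We claim that
$$c_k(n)\le\tfrac{n-1}nf_k(n)\quad(k\ge1),\qquad c_k(n)\le f_k(n)-1\quad(k\ge2).\tag{10}$$
We also claim that, for non-increasing $w$, the maximum in Eq. (6) is attained at a prefix.

The case $n=1$ is trivial. For $k=1$, the first bound holds because $c_1(n)=2-2/n$. Assume the first bound for $k$.

Let $w$ be non-increasing, and put $s=|S|$ and $t=|S^c|$. Suppose that $i\in S$, $j\notin S$ and $j<i$. Exchanging $i$ and $j$ increases $\Psi_S(w)$ by at least
$$\big[G(s,t)(1/s+1/t)-c_k(s)-c_k(t)\big](w_j-w_i),$$
which is non-negative by Lemma 2(a). Finitely many exchanges turn $S$ into a prefix.

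Apply this to $w=e_1$. By Eq. (8) and Lemma 2(b),
$$c_{k+1}(n)=\max_{1\le j<n}\Big[\frac{G(j,n-j)}j+c_k(j)\Big]\le\max_{1\le j<n}\Big[\frac{G(j,n-j)}j+I(j)-1\Big]\le F(n)-1 .$$
This is the second bound for $k+1$. By Eq. (8), it implies the first.

**Step 2: $r_k\le r_{k+1}$.** For non-constant $x$, take $S=\{i:x_i>\bar x\}$. Then
$$\bar x_S-\bar x_{S^c}=\tfrac12(1/s+1/t)\,r_1(x).$$
Since $f_1(s)+f_1(t)\ge2$, Lemma 2(a) gives $r_2\ge r_1$. The equality in Eq. (9) shows that $G_k$ is non-decreasing in $k$. The claim now follows by induction, because the maximum in Eq. (6) can be restricted to sets with $\bar x_S\ge\bar x_{S^c}$.

**Step 3: deleting the largest entry.** Let $w\in\mathbb R^n$ be non-increasing, with $n\ge2$, and let $w'=w_{[2,n]}$. We claim that
$$r_k(w)\le r_k(w')+\kappa_k(n)(w_1-\bar w').\tag{11}$$

For $k=1$, replacing $w_1$ by $\bar w'$ gives a vector on which $r_1$ equals $r_1(w')$. The claim follows from $c_1(n)\le\kappa_1(n)$.

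Assume Eq. (11) for $k$. By Step 1, $r_{k+1}(w)=\Psi_{[s]}(w)$ for some $s$. Put $t=n-s$.

If $s=1$, then
$$r_{k+1}(w)=(F(n)-1)(w_1-\bar w')+r_k(w'),$$
and the claim follows from Eq. (8) and Step 2.

If $s\ge2$, put $a=w_1-\bar w_{[2,s]}$ and $a'=\bar w_{[2,s]}-\bar w_{[s+1,n]}$. Both are non-negative, and
$$\bar w_{[s]}-\bar w_{[s+1,n]}=\frac as+a',\qquad w_1-\bar w'=a+\frac t{n-1}a'.$$
Apply Eq. (11) to $w_{[s]}$, and bound $r_{k+1}(w')$ from below using its split into $[2,s]$ and $[s+1,n]$. This gives
$$r_{k+1}(w)-r_{k+1}(w')\le\Big[\frac{G(s,t)}s+\kappa_k(s)\Big]a+\big[G(s,t)-G(s-1,t)\big]a'.$$
By Eq. (8) and Lemma 2(b), the first bracket is at most $F(n)-1\le\kappa_{k+1}(n)$. By Lemma 2(c), the second is at most $\frac t{n-1}\kappa_{k+1}(n)$. This proves Eq. (11) for $k+1$.

**Step 4: the fusion inequality.** The seminorm $r_1$ is 1-fusing by definition. Assume that $r_k$ is $k$-fusing on vectors of every length.

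Let $x\in\mathbb R^n$, let $\Pi$ have at most $k+1$ blocks, and put $w=P_\Pi x$. If $\Pi$ has one block, Eq. (2) follows from $r_{k+1}\ge r_1$.

Otherwise, order the indices so that the blocks are consecutive, $w$ is non-increasing, and $x$ is non-increasing within each block. Let the first block be $[p]$ and the last be $[q+1,n]$, so that $p\le q$.

We first show that $r_{k+1}(w)=\Psi_{[s]}(w)$ for some $s\in[p,q]$. Consider $s<p$. Put $t=n-s\ge2$ and $D=w_1-\bar w_{[s+2,n]}\ge0$. The first $s+1$ entries of $w$ are equal. Applying Eq. (11) to $w_{[s+1,n]}$ gives
$$\Psi_{[s]}(w)\le\Big[\frac{t-1}tG(t,s)+\kappa_k(t)\Big]D+r_k(w_{[s+2,n]}).$$
Lemma 2(b), at the points $t-1$ and $t$, bounds the bracket by $G(t-1,s+1)$. Hence $\Psi_{[s]}(w)\le\Psi_{[s+1]}(w)$.

Negating and reversing $w$ gives $\Psi_{[s]}(w)\le\Psi_{[s-1]}(w)$ for $s>q$. So an optimal prefix $S=[s]$ can be chosen with $p\le s\le q$. Fix it, and put $t=n-s$.

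Now $S$ misses the last block and $S^c$ misses the first. Each of them therefore meets at most $k$ blocks. Let $\Pi'$ be the common refinement of $\Pi$ and $\{S,S^c\}$, and put $z=P_{\Pi'}x$. The induction hypothesis on $S$ and on $S^c$ gives
$$r_{k+1}(x)\ge\Psi_S(x)\ge\Psi_S(z)+\|x-z\|_1.\tag{12}$$

If $S$ cuts no block, then $z=w$ and we are done.

If $S$ cuts a block, that block is neither the first nor the last, so $k\ge2$. By our ordering, $z-w$ is non-negative on $S$ and non-positive on $S^c$. Let its sums there be $\eta$ and $-\eta$. Lemma 2(a) and the second bound in Eq. (10) give
$$\Psi_S(z)-\Psi_S(w)\ge\big[G(s,t)(1/s+1/t)-c_k(s)-c_k(t)\big]\eta\ge2\eta=\|z-w\|_1 .$$
Together with Eq. (12), this yields $r_{k+1}(x)\ge r_{k+1}(w)+\|x-w\|_1$.

The theorem now follows from Eq. (10), Eq. (3) and Lemma 1. ∎

## C. PROOF OF THEOREM 2

Each proximal step acts row by row. Let $w=\operatorname{prox}_{\lambda r_k}(y)$, so that $v=y-w$ is a subgradient of $\lambda r_k$ at $w$.

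Exchanging $w_i$ and $w_j$ leaves $r_k$ unchanged, so the subgradient inequality gives $(v_i-v_j)(w_i-w_j)\ge0$. It follows that $|w_i-w_j|\le|y_i-y_j|$, which proves Eq. (1).

In each row of $Y$, the entries in any group of $W_h^*$ have range at most $2\lambda_h$. By the contraction just proved, the same is true of $\hat W_{h-1}$. Taking midpoints of these ranges shows that $\hat W_{h-1}$ is within $\lambda_h$ of a matrix that is constant on the groups. By Lemma 1(2), after scaling, $\hat W_h$ is constant on the groups.

By Lemma 1(1), step $l$ moves each entry by at most $\lambda_l(f_{k_l}(m)-1)$. Therefore $\|\hat W_h-W_h^*\|_{\max}\le b_h$. The separation assumption keeps different groups distinct. ∎

## D. PROOF OF THEOREM 3

**Part 1, upper bound.** The function $\operatorname{len}_k$ is a finite supremum of seminorms, and it is invariant under permutations. It is $k$-fusing, because any admissible partition may be used as the first step of a sequence. Eq. (3) and Lemma 1 give $\mathcal E_k(m)\le1+\Lambda_k(m)$.

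**Part 1, lower bound.** Let $T$ be nonexpansive and learn $k$-layers with finite separation and error $b$. Define
$$V(Y)=Y-T(Y),\qquad\rho(X)=\sup_Y\langle V(Y),X\rangle .$$
The function $\rho$ is sublinear. By nonexpansiveness,
$$\langle V(Y)-V(Y'),\,Y-Y'\rangle\ge0\quad\text{for all }Y,Y'.$$

Suppose that $Y_t=tW+\Xi_t$, where $\Xi_t$ and $V(Y_t)$ stay bounded as $t\to\infty$. Put $Y=Y_t$ in the last inequality and divide by $t$. This gives $\liminf_t\langle V(Y_t),W\rangle\ge\langle V(Y'),W\rangle$ for every $Y'$. Hence
$$\langle V(Y_t),W\rangle\to\rho(W)<\infty.\tag{13}$$

By the error guarantee, Eq. (13) applies to every $k$-layer $W$ whenever $\|\Xi_t\|_{\max}\le1$. Every matrix is a sum of 2-layers of the form $u\mathbf 1_{[j]}^T$. So $\rho$ is finite everywhere, and hence continuous.

We next show that $\rho$ satisfies Eq. (2). Fix $\Pi$ with at most $k$ blocks, and let $X$ be such that $W=P_\Pi X$ has exactly the groups $\Pi$. Put $\Delta=X-W$. Choose $\Xi$ with $\|\Xi\|_{\max}\le1$ and $\langle\Xi,\Delta\rangle=\|\Delta\|_\Sigma$, and let $Y_t=tW+\Xi$.

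For large $t$, the matrix $T(Y_t)$ is constant on the blocks of $\Pi$, so it is orthogonal to $\Delta$. Thus
$$\rho(X)\ge\langle V(Y_t),X\rangle=\langle V(Y_t),W\rangle+\langle\Xi,\Delta\rangle\ \longrightarrow\ \rho(W)+\|\Delta\|_\Sigma.\tag{14}$$
Such matrices $X$ are dense, so Eq. (2) holds for $\rho$ and all $X$.

Let $u$ be the first basis vector of $\mathbb R^d$. Iterate Eq. (2) from $ue_1^T$ and from $-ue_1^T$ along the same partitions, and add the results. The two final terms have a non-negative sum by sublinearity. Therefore
$$\rho(ue_1^T)+\rho(-ue_1^T)\ge2\Lambda_k(m).$$

Choose $X=\pm ue_1^T$ with $\rho(X)\ge\Lambda_k(m)$. Take the true layer $tX$ and the observation $Y_t=(t-1)X$. By Eq. (13),
$$b\ge\langle tX-T(Y_t),X\rangle=1+\langle V(Y_t),X\rangle\ \longrightarrow\ 1+\rho(X).\tag{15}$$
This proves part 1.

**Part 2.** Let $T=\operatorname{prox}_R$ for a seminorm $R$. The range of $V$ is $\partial R(0)$, so $\rho=R$, and $R$ is $k$-fusing.

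Let $x$ be the first row of an arbitrary matrix $X$. Iterating Eq. (2) gives $R(X)\ge\operatorname{len}_k(x)$. Starting the sequence with the partition $\{\{1\},[2,m]\}$ gives
$$\operatorname{len}_k(x)\ge\Lambda_k(m)\,|x_1-\bar x_{[2,m]}| .$$
Consequently, the 2-layer
$$W=\Lambda_k(m)\,u\Big(e_1-\frac{\mathbf 1_{[2,m]}}{m-1}\Big)^T$$
belongs to $\partial R(0)$, so $\operatorname{prox}_R(W)=0$. Its separation is $m\Lambda_k(m)/(m-1)$, yet its groups are merged even without noise.

**Part 3.** Averaging over any partition does not increase the sum of the between-block terms of $\Omega$. Within a block $C$ with $|C|\ge2$,
$$\sum_{i<j\in C}\|x_i-x_j\|_*\ \ge\ \frac{|C|}2\sum_{i\in C}\|x_i-\bar x_C\|_*\ \ge\ \sum_{i\in C}\|x_i-\bar x_C\|_* .$$
So $\Omega$ is $k$-fusing. Since $\Omega(X)\le(m-1)\|X\|_\Sigma$, Lemma 1 gives error $m$.

Conversely, if $\operatorname{prox}_{\lambda\Omega}$ learns $k$-layers, then $\lambda\Omega$ satisfies Eq. (2). Take $X=u(1,-1,2,\dots,2)$, with blocks $\{1,2\}$ and, if $m>2$, $[3,m]$. This gives $2\lambda\ge2$. Eq. (15) then yields $b\ge1+\lambda(m-1)\ge m$. ∎

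## E. PROOF OF THEOREM 4

The upper bound is Theorem 1. For the lower bound, define the decreasing function
$$\varphi_k(j)=\mathbb E\frac{Z_k}{Z_k+j-1}.$$
By Theorem 3, it suffices to prove
$$\Lambda_k(j+1)\ge j\,\varphi_k(j)\qquad(j,k\ge1).\tag{16}$$
For $k=1$, both sides equal $2j/(j+1)$. Assume Eq. (16) for $k$.

Fix $n\ge2$, and put $\gamma_j=\operatorname{len}_{k+1}(\mathbf 1_{[j]})$ in $\mathbb R^n$. Length is unchanged by negation, reversal and the addition of constants. Hence $\gamma_j=\gamma_{n-j}$.

Starting from $\mathbf 1_{[j]}$, keep $[j+2,n]$ as one block if it is nonempty, and use $k$ blocks on $[j+1]$. On $[j+1]$, the vector is $\mathbf 1-e_{j+1}$, so we can accumulate length arbitrarily close to $\Lambda_k(j+1)$. Averaging over all of $[j+1]$ then leaves $\frac j{j+1}\mathbf 1_{[j+1]}$. Thus
$$\gamma_j\ge\Lambda_k(j+1)+\frac j{j+1}\gamma_{j+1}.$$
With $a_j=\gamma_j/j$, this gives
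$$a_j\ge\varphi_k(j)+a_{j+1}\qquad(1\le j<n).\tag{17}$$

Let $J=\lfloor n/2\rfloor$. We claim that $a_J\ge(n-J)\varphi_k(J)$. All the $a_j$ are finite, and there are three cases.

- If $n=2$, the claim follows directly from Eq. (17).
- If $n=2J+1$, then $a_{J+1}=\frac J{J+1}a_J$. Substitute this in Eq. (17).
- If $n=2J\ge4$, then $a_{J+1}=\frac{J-1}{J+1}a_{J-1}\ge\frac{J-1}{J+1}(\varphi_k(J)+a_J)$. Substitute this in Eq. (17).

Summing Eq. (17) over $j<J$ now gives
$$\Lambda_{k+1}(n)=a_1\ge\sum_{j=1}^{n-1}\varphi_k(\min(j,J)).\tag{18}$$
For $n=2$, the right side is $1=\varphi_{k+1}(1)$, as required.

For $n\ge3$, put $M=n-2$ and
$$\psi(v)=\mathbb E\,\frac{Z_k}{Z_k+M\min(v,1/2)}\qquad(0\le v\le1).$$
The quantity inside the expectation is the maximum of a convex function of $v$ and a constant. So $\psi$ is convex. Since $J-1\le M/2$, the sum in Eq. (18) is at least $B=\sum_{i=0}^M\psi(i/M)$.

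Convexity gives $\frac12(\psi(0)+\psi(1))\ge B/(M+1)$. The trapezoid rule overestimates the integral of a convex function, so
$$\int_0^1\psi\ \le\ \frac1M\Big(B-\frac{\psi(0)+\psi(1)}2\Big)\ \le\ \frac B{M+1}.$$
Finally, $\min(U,1/2)=1/\zeta$, so $\int_0^1\psi=\varphi_{k+1}(n-1)$. This proves Eq. (16) for $k+1$, and hence Eq. (7).

For every $\eta>0$ and $Z>0$,
$$\frac{(m-1)Z}{Z+m-1}\ge\frac{\min(\eta(m-1),Z)}{1+\eta}.$$
Therefore
$$\Lambda_k(m)\ge(m-1)\varphi_k(m-1)\ge\frac{f_k(\eta(m-1))}{1+\eta}.\tag{19}$$
Take $\eta=1$, and use $f_k(m-1)\ge\frac{m-1}mf_k(m)\ge f_k(m)-1$. Theorem 3 then bounds both the error and the seminorm separation from below by $\frac12f_k(m)$. Theorem 1 attains separation $2f_k(m)$. ∎

## F. PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* For part 1, induction on Eq. (4) gives $f_k(x)\sim2(\ln x)^{k-1}/(k-1)!$. This is the upper bound. For the lower bound, let $m\to\infty$ and then $\eta\to0$ in Eq. (19).

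For part 2, note that $\ln\zeta-\ln2$ is zero with probability $\frac12$ and is a standard exponential variable otherwise. So $\ln\zeta$ has mean $\mu$ and variance $\frac34$.

By the central limit theorem, $\mathbb P(Z_k>vm)\to\Phi(z)$ for every fixed $v>0$. Hence, for fixed $\eta>0$,
$$\frac{f_k(\eta m)}m=\int_0^\eta\mathbb P(Z_k>vm)\,dv\ \longrightarrow\ \eta\,\Phi(z).$$
Taking $\eta=1$ gives the upper bound. Since $f_k$ is 1-Lipschitz, Eq. (19) gives $\liminf\mathcal E_k(m)/m\ge\eta\Phi(z)/(1+\eta)$. Let $\eta\to\infty$.

For part 3, choose $\beta\in(0,1)$ small enough that $\ln\mathbb E\zeta^\beta\le(1+\varepsilon)\mu\beta$. If $k\le(1-\varepsilon)k^*$, then
$$f_k(m)\le m^{1-\beta}\,\mathbb EZ_k^\beta\le2m^{1-\varepsilon^2\beta}.$$
The last claim follows from part 2 by letting $z\to\infty$, because $\mathcal E_k(m)$ is non-decreasing in $k$ and at most $m$. ∎

*Proof of Corollary 2.* Rescale so that $\sigma/\sqrt N=1$. Then $Y=W^*+\Xi$, where $\Xi$ is a standard Gaussian matrix. With probability at least $1-\delta$, we have $\|\Xi\|_{\max}\le\sqrt{2\ln(2md/\delta)}$. Theorem 1 gives the upper bound.

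For the lower bound, fix $0<q<\Phi^{-1}(1-\delta)$. For a sufficiently large $K$ and every $\Delta\ne0$, the set
$$\{\Xi:\ \langle\Xi,\Delta\rangle\ge q\|\Delta\|_F,\ \|\Xi\|_F\le K\}$$
has probability greater than $\delta$. For every $k$-layer $W$ and all large $t$, it therefore contains a point $\Xi_t$ such that $T$ succeeds at $tW+\Xi_t$.

Use these points in Eqs. (13) and (14). They show that $\rho$ is finite and that
$$\rho(X)\ge\rho(P_\Pi X)+q\|X-P_\Pi X\|_F$$
for all $X$ and all $\Pi$ with at most $k$ blocks.

Let $\Lambda_k'$ be defined like $\Lambda_k$, with steps measured in $\ell_2$. As in Appendix D, $\rho(X)\ge q\Lambda'_k(m)$ for one of $X=\pm ue_1^T$. Take $W=X$, and choose $\Xi_t$ from the set above with $\Delta=-X$. Then
$$b\ge\langle V(Y_t),X\rangle-\langle\Xi_t,X\rangle\ge q\Lambda_k'(m)+q-o(1).$$

The induction in Appendix E applies equally to $\ell_2$ lengths, and it is linear in its base case. That base case is now $\Lambda'_1(n)=\sqrt{1-1/n}\ge\frac12\Lambda_1(n)$. Hence $\Lambda_k'(m)\ge\frac12(m-1)\varphi_k(m-1)$.

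By Eq. (19) with $\eta=1$, we get $b\ge qf_k(m)/4$. Let $q$ increase to $\Phi^{-1}(1-\delta)$. ∎

## G. PROOF OF PROPOSITION 2

Write $C^+$ for the parent of a node $C$, and define
$$r(x)=\sum_{C\ne\text{root}}|C|\,|\bar x_C-\bar x_{C^+}|.$$

Let $\Pi$ be a partition into nodes. Applying $P_\Pi$ sends the terms strictly below its blocks to zero and leaves all other terms unchanged. By telescoping from each leaf to its block, the removed terms sum to at least $\|x-P_\Pi x\|_1$. So Eq. (2) holds for every such $\Pi$.

Summing over the non-root nodes $C$ that contain $i$ gives
$$r(e_i)=\sum_{C\ni i}2\Big(1-\frac{|C|}{|C^+|}\Big)\le\sum_{C\ni i}2\ln\frac{|C^+|}{|C|}=2\ln m .$$
Extend $r$ by Eq. (3) and apply Lemma 1, whose proof uses Eq. (2) only for the true partition. ∎

## References

[1] K. Behdin, R. Benbaki, P. Radchenko, and R. Mazumder. Modeling with categorical features via exact fusion and sparsity regularisation. arXiv:2603.25854, 2026.

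[2] M. Braverman, A. Rao, R. Raz, and A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM J. Comput.*, 2014.

[3] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. In *FOCS*, 2010.

[4] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.

[5] B. Chazelle. A sharp bound on the $s$-energy and its applications to averaging systems. arXiv:1802.01207, 2018.

[6] E. C. Chi and S. Steinerberger. Recovering trees with convex clustering. *SIAM J. Math. Data Sci.*, 2019.

[7] P. Graczyk, U. Schneider, T. Skalski, and P. Tardivel. A unified framework for pattern recovery in penalized and thresholded estimation and its geometry. arXiv:2307.10158, 2023.

[8] C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. Preprint, 2019.

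[9] L. Han and Y. Zhang. Learning tree structure in multi-task learning. In *KDD*, 2015.

[10] I. Hejný, J. Wallin, M. Bogdan, and M. Kos. Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677, 2024.

[11] T. D. Hocking, A. Joulin, F. Bach, and J.-P. Vert. Clusterpath: An algorithm for clustering using convex fusion penalties. In *ICML*, 2011.

[12] S. Kim and E. P. Xing. Tree-guided group lasso for multi-task regression with structured sparsity. In *ICML*, 2010.

[13] X. Li and Z. Li. Multitask regression with pairwise fusion. arXiv:2609.27280, 2026.

[14] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 1965.

[15] S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Found. Comput. Math.*, 2016.

[16] A. Panahi, D. Dubhashi, F. D. Johansson, and C. Bhattacharyya. Clustering by sum of norms: Stochastic incremental algorithm, convergence and cluster recovery. In *ICML*, 2017.

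[17] J. Qian and J. Jia. On pattern recovery of the fused Lasso. arXiv:1211.5194, 2012.

[18] J. Steinberger. The distinguishability of product distributions by read-once branching programs. In *CCC*, 2013.

[19] D. Sun, K.-C. Toh, and Y. Yuan. Convex clustering: Model, theoretical guarantee and efficient algorithm. *JMLR*, 2021.

[20] Y. Traonmilin, R. Gribonval, and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. *Information and Inference*, 2024.

[21] C. Zhu, H. Xu, C. Leng, and S. Yan. Convex optimization procedure for clustering: Theoretical revisit. In *NIPS*, 2014.
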